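# Nonuniform Learning and the Size of the Continuum

Claude

*Autonomous unpublished manuscript*

In the nonuniform model of Benedek and Itai the learner returns a member of the concept class, and the number of examples may depend on the target. Their bound is of order $(1/\varepsilon)\ln(1/\varepsilon)$, with a coefficient that depends on the target. We ask whether this dependence can be confined to lower-order terms. For an explicit class of finite unions of rectangles, the least coefficient valid for all targets is $n$ if $2^{\aleph_0}=\aleph_n$, and no finite coefficient is valid if $2^{\aleph_0}>\aleph_\omega$. With random label noise the same holds, up to an explicit factor determined by the noise rate, for the finite unions of open segments. We also show that, without noise, the logarithm cannot be removed even for a class of VC-dimension one over a countable domain, and that every sufficiently regular intermediate rate is optimal for some such class. The lower bounds hold for a fixed target and infinitely many sample sizes.

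## 1. INTRODUCTION

Benedek and Itai [6] proved that a concept class is nonuniformly learnable exactly when it is a countable union of classes of finite VC-dimension. For fixed confidence their learner uses $O((d/\varepsilon)\ln(1/\varepsilon))$ examples, where $d$ is the dimension of a subclass containing the target. This bound is inherited from uniform learning [8], where the hardest target may change with $\varepsilon$. In the nonuniform model the target stays fixed as $\varepsilon$ tends to zero, so one may hope to do better. For a countable class, returning the first consistent concept requires only $O(1/\varepsilon)$ examples for each target.

Two improvements suggest themselves. One is to replace $d$ by a number independent of the target, leaving the complexity of the target to affect only lower-order terms. The other is to remove the logarithm.

We show that the extent of the first improvement is not decided by the usual axioms of set theory (ZFC). We give a class of finite unions of rectangles in the plane whose optimal sample complexity is

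$$(n+o(1))\,\frac1\varepsilon\ln\frac1\varepsilon\qquad\text{if and only if}\qquad 2^{\aleph_0}=\aleph_n .$$

Here the $o(1)$ term may depend on the target and the confidence, but not on the distribution. Optimality means that for every learner and every smaller coefficient, some target violates the bound for arbitrarily small $\varepsilon$. If $2^{\aleph_0}>\aleph_\omega$, the coefficient must depend on the target.

This example uses the requirement of [6] that the hypothesis belong to the class. When each label is reversed with probability $\eta\in(0,\frac12)$, neither that requirement nor a specially built class is needed. The first example in [6], the finite unions of open segments, then has optimal coefficient $n/\big((1-2\eta)\ln\frac{1-\eta}{\eta}\big)$ when $2^{\aleph_0}=\aleph_n$.

The second improvement is impossible in general. Moreover, let $g$ be any nondecreasing unbounded function with $g(l^2)\le 2g(l)$ for large $l$. We construct a class of dimension one whose optimal error after $l$ noise-free examples, with hypotheses from the class, is of order $g(l)/l$.

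Ben-David *et al.* [4] first showed that learnability can be independent of ZFC. They proved that the problem of "estimating the maximum" over finite sets of reals is learnable exactly when $2^{\aleph_0}<\aleph_\omega$. We owe to them the idea of applying Kuratowski's description of $\aleph_n$ [15] to learning. Independence is also known for proper multiclass learning [2] and for deterministic proper learning from positive examples [5]. The papers [3, 7] relate $\aleph_n$ to the VC-dimension of cofinal families of finite sets. Our results concern binary classification from both kinds of examples, and classes whose learnability is provable. It is the number of examples that determines the size of the continuum. Unlike the counterexample under the continuum hypothesis in [8], they do not rest on nonmeasurable events.

In uniform learning, the logarithm can be removed if arbitrary hypotheses are allowed [12]. It is sometimes necessary if hypotheses must belong to the class [10] or labels are noisy [16, 18]. These lower bounds choose a new target for each sample size, so they do not apply to the nonuniform model. When the bound may depend on the distribution as well, only three optimal rates occur [9], and only four for consistent learners [13]. Our last theorem shows that the model of [6] has no such finite list.

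## 2. DEFINITIONS

The domain $X$ is a segment, the plane, or a countable set. Concepts and distributions are Borel. An *example* of the target $c$ is a pair $\langle x,c(x)\rangle$, with $x$ drawn from a distribution $D$, and examples are independent. With *noise rate* $\eta<\frac12$, each label is independently reversed with probability $\eta$ [1]. There is no noise unless we say so.

As in [6], a *learner* for a class $C$ is a function from finite labeled samples to $C$. The *error* of a hypothesis $h$ is $D(h\oplus c)$, where $\oplus$ is symmetric difference. Throughout, $l$ is the sample size and

$$t=\frac{\ln l}{l},\qquad w=\frac{\sqrt{\ln l}}{l}.$$

Thus $w=o(t)$ and $lw\to\infty$. For a fixed target, an event holds *with high probability* (w.h.p.) if its probability tends to one as $l\to\infty$, uniformly in $D$.

**Rates.** A learner *has rate* $r(l)$ if for every target its error is at most $r(l)$ w.h.p. Its *coefficient* is the infimum of the numbers $\kappa>0$ for which it has rate $\kappa t$, and is infinite if there are none. In terms of the sample complexity $l(\varepsilon,\delta,c)$ of [6], the coefficient is at most $\kappa$ exactly when, for all $c$ and $\delta$,

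$$l(\varepsilon,\delta,c)\le(\kappa+o(1))\frac1\varepsilon\ln\frac1\varepsilon\qquad(\varepsilon\to0).$$

**Lower bounds.** A concept $c$ *defeats* a learner *at rate* $r(l)$ if, for infinitely many $l$, there is a finitely supported $D$ under which the error is at least $r(l)$ with probability at least $\frac12$. If $c$ does not defeat the learner, it has a *threshold*: an integer $l_0$ such that, for all $l\ge l_0$ and all finitely supported $D$, the error is less than $r(l)$ with probability greater than $\frac12$.

Our upper bounds use deterministic learners and hold for all Borel distributions. Our lower bounds also hold for randomized learners, whose coins may be included in the probability space.

EXAMPLE 1 [6]. Let $X=(0,1)$, and let $C_{\rm SEG}$ consist of the finite unions of open segments, including the empty union. Note that $C_{\rm SEG}$ contains the complement of every finite set.

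EXAMPLE 2. Let $X=\mathbb R^2$. A *box* is a product of two intervals of any kind, possibly unbounded or reduced to a point. For $a\in(0,1)$ and finite nonempty $A\subset(0,1)$ put

$$\overline Q_a=\{(x,y):x\le a\le y\},\qquad Q_a=\{(x,y):x<a<y\}\cup\{(a,a)\},$$

$$Q_A=\{(x,0):x>|A|\}\cup\bigcup_{a\in A}Q_a .$$

Call the sets $\overline Q_a$ and $Q_A$ *anchors*. Let $C_{\rm BOX}$ consist of the finite unions of boxes that contain an anchor. Every anchor belongs to $C_{\rm BOX}$.

The unions of at most $k$ segments or boxes have finite VC-dimension, so both classes are nonuniformly learnable by [6].

## 3. PREVIOUS RESULTS

We use the following theorem for the unions of at most $k$ boxes, which satisfy its usual measurability assumptions.

THEOREM 1 [12]. *Let the target belong to a class $H$ of VC-dimension $d$. From $s$ examples one can form certain prescribed subsamples, choose a member of $H$ consistent with each, and take the majority vote, so that with probability at least $1-\delta$ the error is $O((d+\ln(1/\delta))/s)$. The implied constant is absolute.*

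We also need two classical facts about $\aleph_n$. The first is a form of Kuratowski's theorem [15] (see also [4]). The second is a standard polarized partition relation (see [11] for the subject). We prove them in the forms required.

LEMMA 1. *If $|Y|\le\aleph_n$, the collection of finite subsets of $Y$ is the union of families $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ such that every finite $T\subseteq Y$ has at most $j(|T|+1)^n$ subsets in $\mathcal F_j$.*

*Proof.* For $n=0$, enumerate the finite subsets and let $\mathcal F_j$ consist of the first $j$. For $n>0$, well-order $Y$ so that every $y$ has at most $\aleph_{n-1}$ predecessors, and take families $\mathcal F_j^y$ for the set of its predecessors. Let $\mathcal F_j$ consist of $\emptyset$ and the sets $A\cup\{y\}$ with $A\in\mathcal F_j^y$. At most $1+|T|\cdot j|T|^{n-1}\le j(|T|+1)^n$ of these lie in a nonempty $T$. ∎

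LEMMA 2. *Let $|Y_i|=\aleph_i$ for $i=1,\dots,n$. In every partition of $Y_1\times\cdots\times Y_n$ into countably many parts, one part contains, for every integer $b$, a product $V_1\times\cdots\times V_n$ with all $|V_i|=b$.*

*Proof.* For $n=1$ take an infinite part. For $n>1$, induction gives for each $y\in Y_n$ a part whose section at $y$ contains products of all finite sizes. The same part is obtained for $\aleph_n$ values of $y$. Given $b$, there are only $\aleph_{n-1}$ products $V_1\times\cdots\times V_{n-1}$ with sides of size $b$. Hence one of them lies in $b$ of these sections. ∎

## 4. GUESSING AND TESTING

All our lower bounds reduce learning to guessing one element of a hidden set. The following lemma is a second-moment argument of the kind used in sparse recovery, for example in [17].

LEMMA 3. *Let $V$ be the union of disjoint sets $V_1,\dots,V_n$ of size $b$, and let $A$ range over the sets consisting of one element of each $V_i$. Let $P_0$ and the $P_A$ be probability measures on one space, and let $\gamma>0$. Suppose that random variables $\Phi_A\ge0$ satisfy*

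$$P_A(E)\le\xi+\mathbb E_0[\Phi_A1_E]\quad\text{for every event }E,\tag{1}$$

$$\mathbb E_0[\Phi_A\Phi_{A'}]\le 2b^{(1-\gamma)|A\cap A'|}.\tag{2}$$

*Then for every random set $L\subseteq V$ on this space, the average over $A$ of*

$$P_A(|L|\le 2n\text{ and }L\cap A\ne\emptyset)$$

*is at most $\xi+2n\,2^{n/2}b^{-\gamma/2}$.*

*Proof.* Replace $L$ by $\emptyset$ whenever $|L|>2n$. Put $Z_v=b^{-n}\sum_{A\ni v}\Phi_A$. By (1) and the Cauchy–Schwarz inequality, the average is at most

$$\xi+\mathbb E_0\sum_{v\in L}Z_v\le\xi+\Big(2n\,\mathbb E_0\sum_{v\in V}Z_v^2\Big)^{1/2}.$$

The fraction of pairs with $|A\cap A'|=s$ is at most $\binom ns b^{-s}$. Therefore, by (2),

$$\mathbb E_0\sum_vZ_v^2=b^{-2n}\sum_{A,A'}|A\cap A'|\,\mathbb E_0[\Phi_A\Phi_{A'}]\le\sum_{s=1}^n2s\binom nsb^{-\gamma s}\le 2n\,2^nb^{-\gamma}.\qquad∎$$

For the upper bounds we generate hypotheses and test them, as in [1, 6]. The test does not affect the coefficient.

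LEMMA 4. *Let $0\le\eta<\frac12$ and $\kappa_0\ge0$, and let $f_1,f_2,\dots$ be learners for $C$. Suppose that for every target and every $\kappa>\kappa_0$ there is a $J$ such that w.h.p. at least one of $f_1,\dots,f_J$ has error at most $\kappa t$. Then some learner for $C$, constructed from the $f_i$ without reference to $\eta$, has coefficient at most $\kappa_0$.*

*Proof.* Set aside $s=\lceil l/\sqrt{\ln l}\,\rceil$ examples, and run the first $\lfloor(\ln l)^{1/4}\rfloor$ learners on the others. Return the first hypothesis with the fewest disagreements on the examples set aside.

For a hypothesis $h$ of error $e$, subtract the number of disagreements of $c$ from that of $h$, and divide by $(1-2\eta)s$. The result has mean $e$ and variance at most $e/((1-2\eta)^2s)$. Fix $\gamma\in(0,1)$. By Chebyshev's inequality, it deviates from $e$ by more than $\gamma\max(e,t)$ with probability $O(1/(st))=O((\ln l)^{-1/2})$. Thus w.h.p. this happens for none of the hypotheses.

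In that case the error $e$ of the chosen hypothesis and the least error $e^*$ satisfy $(1-\gamma)e\le(1+\gamma)e^*+2\gamma t$. Since $s=o(l)$, w.h.p. $e^*\le(\kappa+o(1))t$. Now take $\gamma$ small and $\kappa$ close to $\kappa_0$. ∎

LEMMA 5. *Fix $\beta>0$. Draw at least $\beta l$ independent points from a distribution on the line, and let $a$ be a real number. With probability tending to one, uniformly in $a$ and the distribution, every interval with endpoint $a$ and measure greater than $w$ contains more than $(\ln l)^{1/4}$ of the points.*

*Proof.* These intervals form at most four chains, according to the side on which they lie and whether they contain $a$. The intersection of each nonempty chain is the intersection of a decreasing sequence of its members, so it has measure at least $w$. The number of points in it is binomial with mean at least $\beta\sqrt{\ln l}$. Apply Chebyshev's inequality. ∎

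*Remark 1.* The families of Lemma 1 need not be measurable, but this causes no difficulty. Call a real number *repeated* if it is a coordinate of two different examples. Our learners ask whether a set belongs to $\mathcal F_j$ only when it consists of repeated numbers. Almost surely every repeated number is an atom of a coordinate distribution, and there are countably many atoms. Outside a null set, the sample space thus splits into countably many Borel sets, on each of which the learner is Borel. Hence the error is measurable for the completion of every sample distribution.

## 5. A CLASS WHOSE SAMPLE COMPLEXITY DEPENDS ON THE CONTINUUM

THEOREM 2. *Let $n\ge1$ be an integer.*

1. *If $2^{\aleph_0}\le\aleph_n$, then $C_{\rm BOX}$ has a learner with coefficient at most $n$.*
2. *If $2^{\aleph_0}\ge\aleph_n$ and $0<\kappa<n$, then every learner for $C_{\rm BOX}$ is defeated by some concept at rate $\kappa t$.*

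*Proof of part 1.* Apply Lemma 1 to $Y=(0,1)$. For positive integers $j,k$ and rational $\beta\in(0,1)$, consider the following learner. Steps 1–3 use only the first $\lceil\beta l\rceil$ examples.

1. Apply Theorem 1 to the unions of at most $k$ boxes, obtaining $h_0$. For the consistent hypotheses use closed boxes whose endpoints are coordinates of examples, taking the first choice in a fixed order. If there is no consistent choice, put $h_0=\emptyset$.
2. List the anchors $Q_B$ for which $B\in\mathcal F_j$ is a nonempty set of repeated numbers.
3. The coordinates of the examples cut $(0,1)$ into open segments. Add to the list $\overline Q_a$ for every $a\in(0,1)$ that is a coordinate or the midpoint of one of these segments.
4. Among the sets $h_0\cup Q$, with $Q$ in the list, return the first with the fewest mistakes on the remaining examples.

Finite unions of boxes are closed under Boolean operations, so the output belongs to $C_{\rm BOX}$. The list has $O(l^n)$ members.

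Fix a target $c$, an anchor contained in it, and $\kappa>n$. Choose $k$ so that $c$ is a union of $k$ boxes, and $\beta$ so that $(1-\beta)\kappa>n$. If the anchor is $Q_A$, choose $j$ with $A\in\mathcal F_j$. Consistent choices exist in step 1, since each box of $c$ can be shrunk around the examples it contains. By Theorem 1 with $\delta=1/\ln l$, the error of $h_0$ is at most $w$ w.h.p.

We claim that w.h.p. some listed $Q$ satisfies $D(Q\setminus c)\le3w$. Suppose first that the anchor is $Q_A$ and that each $a\in A$ is a coordinate of a random point with probability greater than $w$. Then w.h.p. all elements of $A$ are repeated, and $Q_A$ itself is listed.

In every other case there is an $a$, depending only on $c$ and $D$, with $D(\overline Q_a\setminus c)\le w$. Indeed, either the anchor is some $\overline Q_a$, or we take an $a\in A$ that violates the assumption and note that each point of $\overline Q_a\setminus Q_a$ has $a$ as a coordinate. If $a$ is a coordinate of one of the examples used in step 3, then $\overline Q_a$ is listed. Otherwise let $a'$ be the midpoint of the segment containing $a$. Every point of $\overline Q_{a'}\setminus\overline Q_a$ has a coordinate in the closed interval between $a$ and $a'$, whereas none of these examples does. Lemma 5, applied to both coordinates, gives $D(\overline Q_{a'}\setminus\overline Q_a)\le2w$ w.h.p. This proves the claim.

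Thus w.h.p. some candidate in step 4 has error at most $4w$. By Markov's inequality, it makes at most $z=(\ln l)^{3/4}$ mistakes w.h.p. Let $l'=l-\lceil\beta l\rceil$ and $\theta=(\ln l)^{1/8}$. The number $M$ of mistakes of a candidate with error greater than $\kappa t$ satisfies

$$\Pr(M\le z)\le e^{\theta z}\,\mathbb Ee^{-\theta M}\le\exp\big(\theta z-(1-e^{-\theta})l'\kappa t\big)=l^{-(1-\beta)\kappa+o(1)}.$$

Summing over the $O(l^n)$ candidates shows that the output has error at most $\kappa t$ w.h.p. There are countably many triples $(j,k,\beta)$, so Lemma 4 completes the proof.

*Proof of part 2.* Suppose that no concept defeats $f$ at rate $\kappa t$. Choose disjoint sets $Y_i\subset(0,1)$ with $|Y_i|=\aleph_i$ for $i=1,\dots,n$. Partition the tuples $(a_1,\dots,a_n)$ in their product according to the least threshold of $Q_{\{a_1,\dots,a_n\}}$. By Lemma 2 there is an $l_0$ with the following property. For every $b$ there are sets $V_i\subset Y_i$ of size $b$ such that $l_0$ is a threshold for all $Q_A$, where $A$ ranges as in Lemma 3.

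Let $b$ be large, $l=\lceil b\ln^2b\rceil$, and $p=\kappa t/n$. A *gap point* is a pair $(x,y)$ of consecutive elements $x<y$ of $V\cup\{0,1\}$. Let $D_0$ give mass $p$ to each point $(v,v)$ with $v\in V$, mass $\kappa t$ to each gap point, and the remaining mass to $(n,0)$. The remaining mass tends to one, because $bt\to0$.

The only points of this support that belong to $Q_A$ are the points $(a,a)$ with $a\in A$. Let $D_A$ be $D_0$ conditioned on avoiding them. With target $Q_A$ and distribution $D_A$, all examples are negative. Let $h$ be the output of $f$ on $l$ points labeled $0$, and put $L=\{v\in V:(v,v)\in h\}$.

Suppose that $D_A(h\oplus Q_A)<\kappa t=np$. Then $h$ contains no gap point, $h$ does not contain $(n,0)$, and $|L\setminus A|<n$. Every $\overline Q_a$ contains a gap point, so $h$ contains an anchor of the form $Q_B$. We have $|B|\ge n$, since $(n,0)\notin h$. We also have $B\subseteq V$, since $Q_a$ contains a gap point whenever $a\notin V$. Hence $B\subseteq L$, and so $L$ meets $A$ and $|L|<2n$. As $l\ge l_0$, this has probability greater than $\frac12$ under $P_A=D_A^l$, for every $A$.

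Let $\Phi_A$ be the density of $P_A$ with respect to $P_0=D_0^l$, so that (1) holds with $\xi=0$. It equals $(1-np)^{-l}$ if no $(a,a)$ with $a\in A$ is drawn, and zero otherwise. Fix $\gamma>0$ with $\kappa/n<1-\gamma$. If $|A\cap A'|=s$, then for large $b$

$$\mathbb E_0[\Phi_A\Phi_{A'}]=\frac{(1-(2n-s)p)^l}{(1-np)^{2l}}=e^{spl+O(p^2l)}=(1+o(1))\,l^{s\kappa/n}\le2b^{(1-\gamma)s}.$$

By Lemma 3 the average of the above probabilities tends to zero, a contradiction. ∎

COROLLARY 1. *The least coefficient of a learner for $C_{\rm BOX}$ is $n$ if $2^{\aleph_0}=\aleph_n$, and is infinite if $2^{\aleph_0}>\aleph_\omega$. In particular, the continuum hypothesis holds if and only if some learner for $C_{\rm BOX}$ satisfies*

$$l(\varepsilon,\delta,c)\le\frac{3}{2\varepsilon}\ln\frac1\varepsilon$$

*for all $c$, all $\delta$, and all $\varepsilon$ below a positive bound depending on $c$ and $\delta$.*

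These cases are exhaustive, and if ZFC is consistent then each is consistent with it [14].

*Remark 2.* Our lower bounds extend to algorithms that receive $\varepsilon$ and $\delta$ and decide when to stop, as in the strong model of [6]. Given $l$ examples, run the algorithm with $\varepsilon=r(l)$ and $\delta=\frac13$, and return a fixed concept if it asks for more. If $c$ defeats this learner at rate $r(l)$, then for infinitely many $l$ the algorithm needs more than $l$ examples to learn $c$ with these parameters.

## 6. UNIONS OF SEGMENTS WITH NOISY LABELS

For $0<\eta<\frac12$ put $I=(1-2\eta)\ln\frac{1-\eta}{\eta}$.

THEOREM 3. *Let $n\ge1$ be an integer, and let the noise rate be $\eta\in(0,\frac12)$.*

1. *If $2^{\aleph_0}\le\aleph_n$, then $C_{\rm SEG}$ has a learner with coefficient at most $n/I$. The learner does not depend on $\eta$.*
2. *If $2^{\aleph_0}\ge\aleph_n$ and $0<\kappa<n/I$, then every learner is defeated at rate $\kappa t$ by some concept of $C_{\rm SEG}$, even if it may return arbitrary subsets of $(0,1)$.*

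*Proof of part 1.* Write the target as $c=U\setminus A$, where $A\subset U$ is finite and

$$U=(e_1,e_2)\cup\cdots\cup(e_{2k-1},e_{2k}),\qquad e_1<\cdots<e_{2k}.$$

Choose disjoint closed intervals $G_i\subseteq[0,1]$ with rational endpoints such that $e_i\in G_i$ and $G_i\cap A=\emptyset$. These intervals determine the set $U_0=U\setminus\bigcup_iG_i$, which contains $A$. Apply Lemma 1 to $(0,1)$, and choose $j\ge|A|$ such that all subsets of $A$ belong to $\mathcal F_j$. Let $q\in(\eta,1-\eta)$ be rational.

Let $N(B)$ be the number of examples that fall in $B$. Call a point *suspect* if it is repeated and at least a fraction $q$ of its occurrences are labeled $0$. The following learner has as parameters the $G_i$, the numbers $j$ and $q$, and a set $S\subseteq\{1,\dots,j\}$. Ties are broken in a fixed order.

1. Choose $e_i'$ among the endpoints of $G_i$ and the examples in $G_i$, so that $U'=\bigcup_i(e'_{2i-1},e'_{2i})$ has the fewest disagreements with the labels in each $G_i$.
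2. Call $B\subseteq U_0$ a *candidate* if $B\in\mathcal F_j$, $|B|\le j$, and all points of $B$ are suspect. Choose a candidate $B$ that maximizes $N(B)$.
3. Number the elements of $B$ in increasing order, let $B'$ consist of those whose numbers are in $S$, and return $U'\setminus B'$.

The output belongs to $C_{\rm SEG}$.

We first bound $D(U'\oplus U)$. In each $G_i$, one of the choices in step 1 agrees with $c$ on all the sample points. Therefore at least half of the examples in $(U'\oplus U)\cap G_i$ have reversed labels. If there are $r$ such examples, they are the $r$ examples nearest to $e_i$ in $G_i\cap U$ or in $G_i\setminus U$. Condition on the unlabeled points. By Hoeffding's inequality,

$$\Pr\big(r>(\ln l)^{1/4}\big)\le2\sum_{s>(\ln l)^{1/4}}e^{-2(1/2-\eta)^2s}=o(1).$$

The set $(U'\oplus U)\cap G_i$ is empty or an interval with endpoint $e_i$. By Lemma 5, w.h.p. $D(U'\oplus U)\le2kw$.

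We next bound $D(A\setminus B)$. Fix $\beta\in(0,1)$ and put $A^*=\{a\in A:D(\{a\})>w\}$. By Chebyshev's inequality, w.h.p. every $a\in A^*$ is suspect and satisfies $N(\{a\})\ge(1-\beta)lD(\{a\})$. By Markov's inequality, w.h.p. $N(A\setminus A^*)\le\beta\ln l$. Then $A^*$ is a candidate, so $N(B)\ge N(A^*)$, and

$$N(A^*\setminus B)\le N(B\setminus A^*)\le N(B\setminus A)+\beta\ln l.\tag{3}$$

Condition again on the unlabeled points. At most $j(l+1)^n$ sets $F\in\mathcal F_j$ consist of repeated points of $U_0$. For each of them $F\setminus A\subseteq c$, so the examples in $F\setminus A$ are labeled $0$ independently with probability $\eta$. By Chernoff's bound, $F$ is a candidate with probability at most $e^{-I_qN(F\setminus A)}$, where

$$I_q=q\ln\frac q\eta+(1-q)\ln\frac{1-q}{1-\eta}.$$

Thus w.h.p. every candidate $F$ satisfies $N(F\setminus A)\le(n+\beta)(\ln l)/I_q$. Together with (3) this gives

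$$D(A\setminus B)\le|A|w+\Big(\frac{n+\beta}{I_q}+\beta\Big)\frac t{1-\beta}.$$

For one of the $2^j$ choices of $S$ we have $B'=B\cap A$. The error is then at most $D(U'\oplus U)+D(A\setminus B)$. As $q\to1-\eta$ we have $I_q\to I$. So for every $\kappa>n/I$, suitable $q$ and $\beta$ make this error at most $\kappa t$ w.h.p. Apply Lemma 4 to the countable family of learners obtained from all choices of the parameters, with $q$ ranging over all rationals in $(0,1)$.

*Proof of part 2.* Suppose that no concept defeats $f$ at rate $\kappa t$. As in Theorem 2, Lemma 2 gives an $l_0$ and, for every $b$, disjoint sets $V_1,\dots,V_n$ of size $b$ such that $l_0$ is a threshold for all the targets $X\setminus A$.

Let $b$ be large, $l=\lceil b\ln^2b\rceil$, and $p=\kappa t/n$. Let $D$ give mass $p$ to each point of $V$ and the remaining mass to one other point. Let $P_A$ and $P_0$ be the distributions of the noisy sample for the targets $X\setminus A$ and $X$. For the output $h$ put $L=V\setminus h$. If the error is less than $np$, then $|L\oplus A|<n$, so $L$ meets $A$ and $|L|<2n$. This therefore has $P_A$-probability greater than $\frac12$ for every $A$.

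For $v\in V$, let $\Delta_v$ be the number of examples $\langle v,0\rangle$ minus the number of examples $\langle v,1\rangle$, and put $\lambda_v=((1-\eta)/\eta)^{\Delta_v}$. The density of $P_A$ with respect to $P_0$ is $\prod_{v\in A}\lambda_v$. Fix $\gamma>0$ with $\kappa I/n<1-2\gamma$, and let

$$\Phi_A=\prod_{v\in A}\lambda_v\,1[\lambda_v\le b^{1-\gamma}].$$

Under $P_A$, for $v\in A$, the variable $\ln\lambda_v$ has mean $lpI\le(1-2\gamma)\ln b$ and variance $O(lp)=O(\ln b)$. By Chebyshev's inequality, (1) holds with $\xi=O(1/\ln b)$.

Under $P_0$, given the unlabeled points, the $\lambda_v$ are independent with mean one. Each truncated factor therefore has mean at most one and second moment at most $b^{1-\gamma}$. This gives (2), and Lemma 3 yields a contradiction. ∎

*Remark 3.* The lower bound uses the size of the continuum only to obtain a common threshold. Hence, in ZFC, no bound that is uniform over the unions of $k+1$ segments has a coefficient below $k/I$. Under the continuum hypothesis a single nonuniform learner nevertheless has coefficient $1/I$, whatever the number of segments.

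## 7. THE LOGARITHM AND THE INTERMEDIATE RATES

We return to noise-free examples. This section uses no assumption on the continuum.

THEOREM 4. *Let $g:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded, with $g(l^2)\le2g(l)$ for all large $l$. There are a class $C_g$ of VC-dimension one over a countable domain and a constant $\kappa>0$ such that:*

1. *Some learner for $C_g$ has rate $7g(l)/l$.*
2. *Every learner for $C_g$ is defeated by some concept at rate $\kappa g(l)/l$.*

*Proof.* Let $M_j$ be the largest $l$ with $g(l)\le j$, or $1$ if there is none. Take the infinite rooted binary tree, and call its nodes *inner*. To each inner node of depth $j$ attach two groups of $M_j$ leaves, each numbered from zero. Let $X$ be the set of all nodes, and let $C_g$ consist of the maximal paths from the root. Such a path is infinite or ends in a leaf. Given two nodes, either no path contains both, or every path through one contains the other. So the dimension is one.

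For part 1, enumerate the finite concepts as $c_1,c_2,\dots$ and put $J=\lceil g(l)\rceil$. Note that $M_j\ge l$ for $j\ge J$. For large $l$ the learner acts as follows.

1. If one of $c_1,\dots,c_{2^J}$ is consistent with the sample, return the first such concept.
2. Otherwise consider the first $\lfloor l/2\rfloor$ examples. Let $u$ be the deepest positive one, or the root if there is none. Choose the first inner node $v$ of depth $\max(J,\operatorname{depth}u)$ such that the path from the root to $v$ is consistent with these examples. If there is none, return $c_1$.
3. Take a prime $q\in[l/4,l/2]$ and number the next $q$ examples by the residues modulo $q$. Of the two groups of leaves of $v$, choose the one containing fewer of these examples, or the first in case of a tie. Let $z$ be the sum modulo $q$ of the numbers of the examples in that group. Return the path to its leaf number $z$.

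Step 3 extracts randomness from the sample, an idea also used in [5].

Consider $c_1,\dots,c_{2^J}$ and the paths from the root to the $2^J$ inner nodes of depth $J$. The probability that one of these sets has error greater than $6g(l)/l$ and is consistent with the first $\lfloor l/2\rfloor$ examples is at most $2^{J+1}e^{-2g(l)}=o(1)$. This handles step 1, and hence every finite target, since $J\to\infty$.

For an infinite target, $v$ exists. If its depth is $J$, the same estimate applies to the path to $v$. Otherwise $v=u$, and that path errs only on a tail of the target containing none of the first $\lfloor l/2\rfloor$ examples. If some tail has mass greater than $g(l)/l$, there is a smallest such tail, and w.h.p. it contains one of these examples. In either case, w.h.p. the path to $v$ has error at most $6g(l)/l$.

It remains to bound the mass of the leaf. Condition on $v$, and consider one of its groups, of mass $a$. Given that exactly $i$ of the $q$ examples fall in it, with $0<i<q$, their sum is uniform modulo $q$, because a cyclic shift of the examples adds $i$ to it. The chosen group never has $i=q$. So the group contributes at most $a/q+a(1-a)^q\le(a+1)/q$ to the expected mass of the leaf. The total is at most $3/q$, and by Markov's inequality the leaf has mass at most $g(l)/l$ w.h.p. This proves part 1.

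For part 2, let $T_j$ consist of the inner nodes of depth $j$ and the leaves whose parents have depth less than $j$. Every concept contains exactly one point of $T_j$. Its size $N_j$ satisfies $2^j\le N_j\le2^{j+2}M_j$. Put $l_j=\lfloor jN_j/2\rfloor$.

The assumption on $g$ implies $g(l)=O(\ln l)$, so $M_j$ grows at least exponentially. Hence $l_j\le M_j^{O(1)}$, and the assumption gives $g(l_j)=O(g(M_j))=O(j)$. Thus there is a $\kappa>0$, depending only on $g$, such that $\kappa g(l_j)/l_j\le1/N_j$ for all large $j$.

Suppose that no concept defeats $f$ at rate $\kappa g(l)/l$. By the Baire category theorem there is an $l_0$ such that the infinite paths with threshold $l_0$ are dense among the infinite paths through some inner node, say of depth $j_0$. For large $j$, let $V$ be the set of its $b=2^{j-j_0}$ inner descendants of depth $j$.

For each $v\in V$ choose a target through $v$ with threshold $l_0$, and let $D_v$ be uniform on $T_j\setminus\{v\}$. All examples are negative, and a concept of error less than $1/N_j$ must contain $v$. Let $L$ be the intersection of $V$ with the output on $l_j$ points labeled $0$. Then $|L|\le1$, and under $D_v$ we have $v\in L$ with probability greater than $\frac12$.

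Let $P_0$ be the distribution of $l_j$ uniform points of $T_j$, and let $\Phi_v$ be the density of $D_v^{l_j}$ with respect to it. For $v\ne v'$ and large $j$,

$$\mathbb E_0[\Phi_v\Phi_{v'}]=\frac{(1-2/N_j)^{l_j}}{(1-1/N_j)^{2l_j}}\le1,\qquad \mathbb E_0[\Phi_v^2]=(1-1/N_j)^{-l_j}\le2e^{j/2}\le2b^{3/4}.$$

Lemma 3, with $n=1$, $\xi=0$ and $\gamma=\frac14$, gives a contradiction. ∎

Taking $g(l)=\max(1,\ln l)$ shows that the order $(1/\varepsilon)\ln(1/\varepsilon)$ in [6] cannot be improved in general. Functions growing like $\sqrt{\ln l}$, $\ln\ln l$ or $\log^*l$ give strictly intermediate optimal rates.

## 8. CONCLUSIONS

The logarithm in the bound of Benedek and Itai is necessary in their model, and every rate allowed by Theorem 4 is optimal for some class. Whether the coefficient of the logarithm can be made independent of the target, and how small it can then be, depends on the size of the continuum. This holds for $C_{\rm BOX}$ without noise and for the finite unions of open segments with noise.

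The learners of Theorems 2 and 3 use a well-ordering of the reals, and we make no claim about their computability. In both theorems, set theory affects the coefficient. We have not determined whether it can also affect the order of growth in $1/\varepsilon$ for a comparably simple class.
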